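# States per agent for certifying uniqueness and unsolvability of linear equations over grid networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Meng showed that a grid of agents, each holding one entry of an $m\times n$ matrix $A$ and three scalar states, can find a least squares solution of $Ax=b$ and decide in the limit whether it is exact. We determine the cost of two strengthenings: deciding whether this solution is unique, and announcing at a finite time that no exact solution exists. We consider time-invariant semialgebraic local rules that never err. A uniqueness verifier must be correct from every admissible initial state, or be a linear flow with non-defective zero eigenvalue. A finite-time test must be sound at every admissible state and tolerate small perturbations of $A$. On the rectangular grid with $m>n$, both tasks need at least $n/32-1$ states per agent. If $m=2n$ and the row and column graphs are $k$-dimensional meshes, the optimal number is $\Theta(n^{1/k})$ for $k=1,2,3$. It is $\Theta(n^{1/k})$ for every $k$ if and only if the matrix multiplication exponent $\omega$ equals 2. If each local rule reads a bounded number of scalars, the optimal exponent is exactly $\max\{1/k,\omega-2\}$. The upper bounds are attained by polynomial flows that converge exponentially from every initial state.

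**Index Terms.** Distributed algorithms, least squares, solvability verification, lower bounds, multi-agent networks.

## I. Introduction

Distributed solvers for $Ax=b$ are useful when no single processor can store the problem. In the row-based solvers [2], [3], each agent still maintains an estimate of the whole vector $x$. Wang, Mou and Anderson [4] removed this requirement for consistent equations: an agent holding one entry of $A$ needs only two scalar states. Huang and Meng [1] handled inconsistent equations with three. More general partitions and limited bandwidth are treated in [5], [6].

The algorithm of [1] makes no rank assumption, and it verifies solvability: one of its variables tends to zero exactly when the computed solution is exact. Two questions remain for a user. Is the computed solution the only least squares solution? And when may the agents stop and announce that the equation is inconsistent? It is natural to hope that a few more scalar states would answer both.

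Related lower bounds concern other resources. The number of real messages needed to evaluate a smooth function is studied in [7], [8], and the number of bits needed to decide singularity or estimate rank in [9]–[11]. These bounds do not apply directly to a flow, which exchanges real signals for an unlimited time. We bound instead what its state must contain when a verdict is issued. This viewpoint comes from silent stabilization and proof labeling schemes [12], [13].

All results below concern the error-free, time-invariant semialgebraic algorithms of Definitions 1 and 2. There are three contributions.

(1) On the rectangular grid, both tasks need $\Omega(n)$ states per agent. This holds even if a central referee may collect any fixed number of bits from every agent. The proof uses the Borsuk–Ulam theorem and gives a bound for balanced cuts of any network.

(2) Better connectivity helps only up to a point. For $m=2n$, every bounded-degree network needs $\Omega(n^{3/2-3/\omega})$ states per agent, however complicated the local rules are. It needs $\Omega(n^{\omega-2})$ if each rule reads boundedly many scalars.

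(3) For $m=2n$, we construct algorithms on meshes that match the cut bound up to a constant factor for $k\le3$. For rules reading boundedly many scalars, they attain the optimal exponent for every $k$.

Section II defines the model. Section III gives the lower bounds, Section IV gives the algorithms, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries and problem formulation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle G,X\rangle=\operatorname{tr}(G^TX)$, and $[\ell]=\{1,\dots,\ell\}$. A *box* is a product of compact intervals of positive length.

The tensor of multiplying an $a\times b$ matrix by a $b\times c$ matrix is $\langle a,b,c\rangle$. Tensor rank is $R$. The border rank $\underline R(T)$ is the least $r$ such that $T$ is a limit of tensors of rank at most $r$. The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$, and [14, Chs. 15, 20]

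$$R(\langle t,t,t\rangle)=t^{\omega+o(1)},\qquad \underline R(\langle t,t,t\rangle)\ge t^\omega. \tag{1}$$

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. We use four standard facts [15]:

- First-order definitions, including minima, distances and derivatives, preserve semialgebraicity.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function is $C^3$ off a set of positive codimension.
- A nonempty semialgebraic set $W$ satisfies $\dim(\overline W\setminus W)<\dim W$.

They give the following lemma, proved in Appendix A.

**Lemma 1.** *Let $B$ be a box and let $g:B\times(0,\varepsilon_0)\to\mathbb R^c$ be semialgebraic. There are a box $B'\subset\operatorname{int}B$ and $\varepsilon_1>0$ such that $g$ is $C^3$ on a neighborhood of $B'\times(0,\varepsilon_1)$. In particular, components of $g$ with finite range are constant on $B'\times(0,\varepsilon_1)$.*

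Let $m>n\ge4$. Agent $ij$ holds $A_{ij}$ and $b_{ij}$, where $b_i=\sum_jb_{ij}$. It communicates with neighbors in its row and its column, and has at most $\Delta$ neighbors in total.

**Assumption 1** ([1]). Every row graph and every column graph is undirected and connected.

In the *rectangular grid*, these graphs are paths in the natural order. In the *$k$-mesh network*, $n=\ell^k$ and $m=2n$, all row graphs are the mesh $[\ell]^k$, and all column graphs are the mesh $[2\ell]\times[\ell]^{k-1}$. The whole network is then the mesh $[2\ell]\times[\ell]^{2k-1}$. The 1-mesh network is a rectangular grid.

The *view* of an agent consists of its own data and states and those of its neighbors. An *algorithm with $d$ states* gives each agent $d$ scalar states. Each state $s_\nu$ has an equation $\dot s_\nu=f_\nu$ and a *flag* $\tau_\nu$ with finitely many values. Both $f_\nu$ and $\tau_\nu$ are semialgebraic functions of the owner's view, and they may be tailored to the agent and the network. A *referee* accepts or rejects according to an arbitrary function of all the flags.

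Some state components may be designated as *conserved*, meaning that the flow keeps their sum along each row, or along each column, equal to zero. A state of the network is *admissible* if these sums vanish. If no component is designated, every state is admissible.

For example, let $L_r,L_c$ be the Laplacians of the unions of the row graphs and of the column graphs, and let $\circ$ be the entrywise product. The algorithm of [1] is

$$\begin{aligned}
\dot x&=-A\circ y+L_c(z-x),\qquad \dot z=A\circ y-L_cz,\\
\dot\xi&=-L_ry,\qquad y_{ij}=\xi_{ij}+A_{ij}x_{ij}-b_{ij}.
\end{aligned}\tag{2}$$

Here $d=3$, and $\xi$ is conserved along rows. The flags $\mathbf 1[y_{ij}=0]$, read at the limit, decide solvability.

**Definition 1.** An algorithm *verifies uniqueness* if, for all data, its state converges to an equilibrium at which the referee accepts exactly when $\operatorname{rank}A=n$. This must hold in one of two senses:

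(a) It holds for every trajectory from every admissible initial state.

(b) It holds for one prescribed initial state, whose entries are semialgebraic functions of the data in the owner's view. In this case the flow must have the form $\dot s=Ms+c$, with $M,c$ depending only on the data, and any zero eigenvalue of $M$ must be non-defective.

The spectral condition in (b) is the one established for (2) in [1, Lemma 2].

**Definition 2.** An algorithm *detects unsolvability in finite time* if:

(i) whenever the referee accepts at an admissible state, $Ax=b$ has no exact solution;

(ii) for fixed $b_{ij}$ and a fixed state, the set of accepted matrices $A$ is open;

(iii) whenever $\operatorname{rank}[A\ b]=n+1$, some admissible trajectory is accepted at some finite time.

Condition (ii) holds for any stopping rule made of strict inequalities between continuous functions. Condition (iii) cannot be demanded of more inputs. Indeed, if $Av=0$ and $\|v\|=1$, then

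$$(A+\delta bv^T)(v/\delta)=b\qquad(\delta\ne0), \tag{3}$$

so (i) and (ii) forbid accepting a rank-deficient $A$.

An algorithm has *fan-in* $\varphi$ if, for each $\nu$, the functions $f_\nu$, $\tau_\nu$ and any prescribed initial value of $s_\nu$ together involve at most $\varphi$ scalars, including $s_\nu$. Algorithm (2) has fan-in $O(\Delta)$. Fan-in is unrestricted unless stated otherwise.

## III. Lower bounds on the number of states

We first remove the dynamics. Fix $b_{m1}=1$ and all other $b_{ij}=0$, and consider only matrices $A$ whose last row is zero.

A *certificate scheme* gives each agent some real *labels* in place of states. Each label has a semialgebraic flag with finite range, whose arguments include that label and lie in the owner's view. We require that $\operatorname{rank}A=n$ if and only if the referee accepts some labeling.

**Lemma 2.** *Under Assumption 1, an algorithm with $d$ states satisfying Definition 1 or Definition 2 yields a certificate scheme with $2d$ labels per agent. If the algorithm has fan-in $\varphi$, each flag of the scheme has at most $\varphi+\Delta+2$ arguments.*

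The proof is in Appendix B.

### A. Networks with a narrow cut

Let $p=\lfloor n/2\rfloor$. Divide the rows into two groups, each containing at least $p$ of the first $m-1$ rows. Let $\beta$ be the number of agents with a neighbor in the other group. The following theorem is proved in Appendix C.

**Theorem 1.** *Under Assumption 1, every algorithm with $d$ states satisfying Definition 1 or Definition 2 obeys*

$$\beta(2d+1)\ge\frac{p(p+1)}2\ge\frac{n^2-1}8. \tag{4}$$

*In particular, $d\ge n/32-1$ on the rectangular grid, and $d=\Omega(n^{1/k})$ on the $k$-mesh network.*

**Remark 1.** Full column rank is an open condition. If arbitrary flag functions were allowed, one real label could encode a rational box of full-rank matrices containing $A$, and each agent could check its own entry against it. Thus a regularity assumption such as semialgebraicity is needed in the bound for schemes.

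### B. Arbitrary networks

Theorem 1 gives no growing bound when every balanced cut has $\beta=\Omega(n^2)$. The next theorem, proved in Appendix D, does not depend on cuts.

**Theorem 2.** *Let $q=\lfloor n/4\rfloor$. Under Assumption 1, every algorithm with $d$ states satisfying Definition 1 or Definition 2 obeys*

$$q^\omega\le mn\,[(\Delta+1)(2d+1)]^{2\omega/3}. \tag{5}$$

*If it has fan-in $\varphi$, then also*

$$q^\omega\le 2d\,mn\,(\varphi+\Delta+2)^{2\omega/3}. \tag{6}$$

*For $m=2n$ and bounded $\Delta$, this gives $d=\Omega(n^{3/2-3/\omega})$, and $d=\Omega(n^{\omega-2})$ for bounded fan-in.*

**Remark 2.** Andrews [16] showed that circuits computing a nonzero multiple of the determinant are as costly as matrix multiplication in the border sense. Chen [17] showed that deterministic verification of real matrix products has exponent $\omega$. Those results count arithmetic operations. In (5), an agent may evaluate any semialgebraic relation for free, and only the scalars it reads are counted. Extracting matrix multiplication from a third-order term is a classical idea, also used in [16]. The last step of our proof is Strassen's symmetrization argument [18].

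### C. Example

Take

$$A=\begin{bmatrix}1&0\\0&\delta\\0&0\end{bmatrix},\qquad b_{21}=1,$$

with all other $b_{ij}=0$. Consider the admissible state of (2) with $\xi_{21}=1/2$, $\xi_{22}=-1/2$ and all other components zero. Then $y_{21}=y_{22}=-1/2$, and every derivative has magnitude at most $|\delta|/2$. Yet the equation is solvable for every $\delta\ne0$. Hence the stopping rule "the state barely moves and $y$ is far from zero" is unsound for small $\delta$.

Theorem 1 shows that a cleverer rule cannot repair this on large grids. With $\beta=2n$, inequality (4) excludes $d=3$ for all $n\ge112$.

## IV. Distributed algorithms on mesh networks

### A. Distributed algorithm

A *network circuit* is an ordered list of gates, each owned by an agent. A gate is either a polynomial of degree at most two in the data and earlier gates, or the reciprocal of an earlier gate. Its arguments must belong to its owner or to a neighbor. The *load* is the largest number of gates owned by one agent. The circuit is *regular* at given data if its evaluation involves no division by zero.

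Give each gate $g$ a state $s_g$ with

$$\dot s_g=\begin{cases}\pi_g-s_g,& g\text{ is the polynomial }\pi_g,\\ u\,(1-us_g),& g\text{ is the reciprocal of }u,\end{cases}\tag{7}$$

where gates on the right are replaced by their states. Appendix E adds a stopping rule and proves the following.

**Lemma 3.** *Under Assumption 1, a network circuit of load $\Lambda\ge1$ yields an algorithm with $O(\Lambda)$ states, polynomial right-hand sides and no conserved components, such that:*

*(i) every trajectory converges exponentially to an equilibrium;*

*(ii) the referee accepts exactly when all of a finite list of local strict polynomial inequalities hold;*

*(iii) if the circuit is not regular at the data, no state is accepted;*

*(iv) if it is regular, the limit of every trajectory is accepted.*

*The fan-in is bounded if $\Delta$ and the number of arguments of each gate are bounded.*

We apply the lemma to a circuit that inverts $W^TW$, and so is regular exactly when $W$ has full column rank. Taking $W=A$ verifies uniqueness. Taking $W=[A\ b]$ detects unsolvability: by (ii) and (iv), every trajectory is accepted from some finite time on whenever $\operatorname{rank}[A\ b]=n+1$. Appendix F lays out this circuit on a mesh.

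**Theorem 3.** *Fix $k\ge1$ and $\eta>0$. On the $k$-mesh network, there are algorithms satisfying Definition 1(a), and algorithms satisfying Definition 2, with*

$$d=O\big(n^{1/k}+n^{2-4/\omega+\eta}\big).$$

*With fan-in bounded in terms of $k$ and $\eta$, there are such algorithms with*

$$d=O\big(n^{1/k}+n^{\omega-2+\eta}\big).$$

*All of them converge exponentially from every initial state.*

### B. Optimality

**Corollary 1.** *Let $d_k(n)$ be the least number of states of an algorithm satisfying Definition 1 on the $k$-mesh network. Then:*

*(i) $d_k(n)=\Theta(n^{1/k})$ whenever $\omega<4k/(2k-1)$, and in particular for $k=1,2,3$;*

*(ii) $d_k(n)=\Theta(n^{1/k})$ for every $k$ if and only if $\omega=2$;*

*(iii) the infimum of the exponents $\sigma$ for which $O(n^\sigma)$ states suffice with bounded fan-in is $\max\{1/k,\omega-2\}$.*

*The same statements hold for Definition 2.*

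*Proof.* The condition in (i) is equivalent to $2-4/\omega<1/k$, so Theorems 1 and 3 match. It holds for $k\le3$ because $\omega<2.376<12/5$ [19]. If $\omega=2$, it holds for all $k$. If $\omega>2$, then $3/2-3/\omega>1/k$ for large $k$, and Theorem 2 gives (ii). Part (iii) combines (4), (6) and Theorem 3. ∎

The bound $\omega\le9/4$ of the recent preprint [20] extends (i) to $k=4$, since $9/4<16/7$.

**Remark 3.** For uniqueness, $3n$ states suffice for every $m$ on every network satisfying Assumption 1. Run (2) with all $b_{ij}=0$, $\xi(0)=z(0)=0$ and $x_{ij}(0)=g_j$. By [1, Theorem 1], the limit $x^*$ lies in $\ker A$, and $y\to0$.

For $v\in\ker A$, the array $(A_{ij}v_j)$ has zero row sums, so it equals $L_rw$ for some $w$. The quantity $\sum_{ij}(v_jx_{ij}-w_{ij}\xi_{ij})$ is constant along (2), and initially equals $m\,v^Tg$. If $x^*=0$, then $\xi\to0$ and hence $v^Tg=0$. Therefore $n$ copies started from the coordinate vectors satisfy Definition 1(b): all their limits vanish exactly when $\ker A=0$.

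**Remark 4.** The restrictions of the model matter. In Remark 3, one copy with a Gaussian $g$ is correct with probability one for each fixed $A$, so the lower bounds concern verdicts that are never wrong. They also do not cover clocked programs with a trusted start, which can run elimination while overwriting their registers. Our hard instances are arbitrarily ill-conditioned. Finally, the tolerances in Lemma 3 are very small, and Theorem 3 makes no claim about running time.

## V. Conclusion

Three states per agent suffice to solve a least squares problem and test solvability in the limit. For error-free semialgebraic flows as in Definitions 1 and 2, verifying uniqueness or stopping with a verdict of unsolvability takes $\Theta(n)$ states on the $2n\times n$ rectangular grid. Higher-dimensional meshes reduce the cost until matrix multiplication becomes the obstacle. For unrestricted fan-in and large $k$, the exponent lies between $\frac32(1-2/\omega)$ and $2(1-2/\omega)$ if $\omega>2$. We have not closed this gap.

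## Appendix A. Proof of Lemma 1

Let $a=\dim B$, and let $W\subset\operatorname{int}B\times(0,\varepsilon_0)$ be the set of points near which $g$ is not $C^3$. Then $\dim W\le a$. The set $\overline W\cap\{\varepsilon=0\}$ lies in $\overline W\setminus W$, so its dimension is less than $a$. Choose $\theta_0\in\operatorname{int}B$ with $(\theta_0,0)\notin\overline W$. A small neighborhood of this point supplies $B'$ and $\varepsilon_1$. The last assertion follows from connectedness. ∎

## Appendix B. Proof of Lemma 2

Use two labels $s_\nu,w_\nu$ for each state. A component has zero sum along a connected row or column exactly when it lies in the image of the corresponding Laplacian. Thus admissibility is certified by the local equations $s_\nu=(L_rw)_\nu$ or $s_\nu=(L_cw)_\nu$ for the conserved components.

*Definition 1(a).* Accept if these equations hold, all $f_\nu$ vanish, and the original referee accepts. An admissible equilibrium is a constant trajectory, so its verdict is correct. If $\operatorname{rank}A=n$, the limit of a trajectory starting at zero provides an accepted labeling.

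*Definition 1(b).* Accept if $Ms+c=0$, $Mw=s-s(0)$, and the original referee accepts at $s$. These conditions are local. The limit $s^*$ satisfies $s^*-s(0)\in\operatorname{Im}M$, because $\dot s=M(s-s^*)$. Any other equilibrium $s$ with this property has $s-s^*\in\ker M\cap\operatorname{Im}M=\{0\}$. Hence the equations are solvable and force $s=s^*$.

*Definition 2.* Accept if $s$ is certified admissible and the original referee accepts. By (3), this implies $\operatorname{rank}A=n$. Conversely, the last row of $A$ is zero and $b=e_m$, so $\operatorname{rank}A=n$ gives $\operatorname{rank}[A\ b]=n+1$. Condition (iii) then supplies an accepted state.

In each case, the flag of $s_\nu$ reports $\tau_\nu$ and, where needed, whether $f_\nu=0$. The flag of $w_\nu$ reports whether its equation, if any, holds. Each has at most $\varphi+\Delta+2$ arguments. ∎

## Appendix C. Proof of Theorem 1

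Take the scheme of Lemma 2. For symmetric $p\times p$ matrices $S,S'$, define $A(S,S',\varepsilon)$ as follows. Put the rows $[I\ \ S]$ in the first group and the rows $[I\ \ S'+\varepsilon I]$ in the second, avoiding row $m$. If $n$ is odd, append a zero column and put $e_n^T$ in an unused row other than $m$. All remaining entries are zero. Then

$$\operatorname{rank}A(S,S',\varepsilon)=n\iff\det(\varepsilon I+S'-S)\ne0. \tag{8}$$

For $\varepsilon>0$, choose semialgebraically an accepted labeling $s(S,\varepsilon)$ of $A(S,S,\varepsilon)$. By Lemma 1, there is a box $B$ of symmetric matrices such that, on $B\times(0,\varepsilon_1)$, this labeling is continuous and its flag vector is constant. Let $S_0$ be the center of $B$. Fix $\varepsilon<\varepsilon_1$ so small that $S_0+E\in B$ for all symmetric $E$ with $\|E\|=\varepsilon/2$.

These matrices $E$ form a centrally symmetric sphere in a space of dimension $p(p+1)/2$. Map $E$ to the list of the entries of $A$ and the labels held by the $\beta$ boundary agents in the configuration for $S_0+E$. This is a continuous map into $\mathbb R^{\beta(2d+1)}$. If (4) fails, the Borsuk–Ulam theorem gives an $E$ such that the configurations for $S_0+E$ and $S_0-E$ agree at every boundary agent.

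Give the first group its data and labels from one configuration, and the second group those from the other. Every agent has the same view as in the configuration from which its group was taken. The flag vector is therefore unchanged, and the referee accepts. Doing this in both orders, (8) gives

$$\det(\varepsilon I-2E)\ne0,\qquad\det(\varepsilon I+2E)\ne0.$$

But $2E$ is symmetric with norm $\varepsilon$, so it has eigenvalue $\varepsilon$ or $-\varepsilon$. This contradiction proves (4).

On the rectangular grid, cutting after row $p$ gives $\beta=2n$. On the $k$-mesh network, halving the long side gives $\beta=2n^{2-1/k}$. ∎

## Appendix D. Proof of Theorem 2

Suppose that the flags of a certificate scheme form $N$ groups, each reading at most $K\ge2$ labels and entries of $A$. We prove

$$q^\omega\le NK^{2\omega/3}. \tag{9}$$

Grouping by agent gives (5), and taking one flag per group gives (6).

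**Step 1: a rejected barrier.** For $X,Y,Z\in\mathbb R^{q\times q}$ and $\varepsilon>0$, let $A$ have leading block

$$\begin{bmatrix}\varepsilon I&X&Y&0\\X^T&\varepsilon I&0&Z^T\\0&Z&I&0\\Y^T&0&0&I\end{bmatrix}.$$

Complete it diagonally by $I_{n-4q}$, and then by zero rows. With $E=X-YZ$, the Schur complement of the lower right identity in the displayed block is $\begin{bmatrix}\varepsilon I&E\\E^T&\varepsilon I\end{bmatrix}$. Thus $A$ has full column rank if $X=YZ$, and does not if $\|X-YZ\|=\varepsilon$.

Choose semialgebraically an accepted labeling $s^0(Y,Z,\varepsilon)$ for $X=YZ$. By Lemma 1, it is continuous with constant flag vector on some $B\times(0,\varepsilon_1)$.

Put $z=(X,s)$ and $\theta=(G,Y,Z)$, where $(Y,Z)\in B$ and $G$ is an auxiliary $q\times q$ matrix with $|G_{ij}|\le q^{-2}$. Then $|\langle G,E\rangle|\le\|E\|$. The scalars read by group $\nu$ form a vector

$$r_\nu=P_\nu z+Q_\nu\theta+r_\nu^0(\varepsilon)\in\mathbb R^K,$$

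with constant matrices $P_\nu,Q_\nu$. Let $C_\nu(\varepsilon)$ be the compact set of values of $r_\nu$ at $z=(YZ,s^0(Y,Z,\varepsilon))$ as $(Y,Z)$ ranges over $B$. Define

$$\Psi=\sum_\nu\operatorname{dist}(r_\nu,C_\nu(\varepsilon))^2.$$

If $\Psi=0$, every group reports its constant flags, so the referee accepts. Also, $\Psi\to\infty$ as $\|s\|\to\infty$, since every label is read. Consequently

$$\gamma(\varepsilon)=\min\{\Psi:(Y,Z)\in B,\ \|X-YZ\|=\varepsilon\}>0.$$

**Step 2: an optimal value function.** Set $\lambda=2\varepsilon/\gamma(\varepsilon)$ and $h(\theta)=\langle G,YZ\rangle$. Define

$$J=\langle G,X\rangle+\lambda\Psi,\qquad H_\varepsilon(\theta)=\min_z\{J:\|X-YZ\|\le\varepsilon\}.$$

On the feasible set, $J\ge h-\varepsilon$. At $z=(YZ,s^0)$, we have $J=h$. On the boundary $\|X-YZ\|=\varepsilon$, we have $J\ge h+\varepsilon$. Hence every minimizer is interior, and

$$|H_\varepsilon-h|\le\varepsilon. \tag{10}$$

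Choose semialgebraically a minimizer $z(\theta,\varepsilon)$ and points $c_\nu(\theta,\varepsilon)\in C_\nu(\varepsilon)$ nearest to the resulting $r_\nu$. By Lemma 1, these functions and $\lambda$ are $C^3$ near some $\Theta\times(0,\varepsilon_2)$, where $\Theta$ is a box.

**Step 3: its third derivative is a sum of small tensors.** Fix $\varepsilon$. Write $\langle G,X\rangle=z^T\Gamma\theta$ and $\mu_\nu=2\lambda(r_\nu-c_\nu)$. Freezing the points $c_\nu$ gives a smooth upper bound for $J$ that touches it at the minimizer. Therefore

$$\sum_\nu P_\nu^T\mu_\nu+\Gamma\theta=0. \tag{11}$$

Similarly, $\lambda\|r_\nu(\theta')-c_\nu(\theta')\|^2\le\lambda\|r_\nu(\theta')-c_\nu(\theta)\|^2$, with equality at $\theta'=\theta$. Hence

$$d\big(\lambda\|r_\nu-c_\nu\|^2\big)=\mu_\nu^T\,dr_\nu. \tag{12}$$

Let $u,v,w$ be constant directions in $\theta$-space. By (11) and (12),

$$\partial_uH_\varepsilon=z^T\Gamma u+\sum_\nu\mu_\nu^TQ_\nu u.$$

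Differentiating (11) gives $\sum_\nu P_\nu^T\partial_u\mu_\nu=-\Gamma u$ and $\sum_\nu P_\nu^T\partial_{vw}\mu_\nu=0$. Since $\partial_ur_\nu=P_\nu\partial_uz+Q_\nu u$ and $\partial_{vw}r_\nu=P_\nu\partial_{vw}z$, we obtain

$$\partial_{uvw}H_\varepsilon=\sum_\nu T_\nu(u,v,w), \tag{13}$$

where

$$T_\nu(u,v,w)=(\partial_{vw}\mu_\nu)^T\partial_ur_\nu-(\partial_u\mu_\nu)^T\partial_{vw}r_\nu.$$

The one-form in (12) is exact, so

$$(\partial_u\mu_\nu)^T\partial_vr_\nu=(\partial_v\mu_\nu)^T\partial_ur_\nu. \tag{14}$$

Differentiating (14) along $w$ shows that $T_\nu$ is symmetric in $u,v$. It is also symmetric in $v,w$, so it is fully symmetric. It vanishes whenever $u$ is in the kernel of the linear map $u\mapsto(\partial_ur_\nu,\partial_u\mu_\nu)$. By (14), the image of this map is isotropic for the standard symplectic form on $\mathbb R^{2K}$, so it has dimension at most $K$. Thus $T_\nu$ is a restriction of a $K\times K\times K$ tensor, meaning that it is obtained from one by linear substitutions in the three arguments.

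**Step 4: passing to the limit.** Fix $\eta>0$. For each third partial derivative of $H_\varepsilon-h$ in $\theta$, record whether it is above $\eta$, below $-\eta$, or in $[-\eta,\eta]$. By Lemma 1, this record is constant on some $\Theta'\times(0,\varepsilon_3)$.

Suppose that a derivative lies outside $[-\eta,\eta]$ there. The corresponding third finite difference, with a fixed small step $\delta$, then has magnitude at least $\eta\delta^3$ for all small $\varepsilon$. By (10), its magnitude is at most $8\varepsilon$, a contradiction. Since $\eta$ was arbitrary, the constant tensor $D^3h$ is a limit of tensors of the form (13).

Restrict its three arguments to the $G$, $Y$ and $Z$ directions, respectively. We conclude that $\langle q,q,q\rangle$ is a limit of tensors $T$, each a sum of $N$ restrictions of $K\times K\times K$ tensors.

**Step 5: counting.** Every $K\times K\times K$ tensor is a restriction of $\langle K,1,K\rangle=\sum x_iy_jz_{ij}$, by substituting linear forms for the $z_{ij}$. Likewise it is a restriction of $\langle K,K,1\rangle$ and of $\langle1,K,K\rangle$.

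Expand $T^{\otimes3e}$ into $N^{3e}$ terms. In each term, use each of these three descriptions for $e$ of the factors. Every term is then a restriction of $\langle K^{2e},K^{2e},K^{2e}\rangle$. Taking limits and using (1),

$$q^{3e\omega}\le\underline R(\langle q,q,q\rangle^{\otimes3e})\le N^{3e}R(\langle K^{2e},K^{2e},K^{2e}\rangle).$$

Taking $3e$-th roots and letting $e\to\infty$ proves (9). ∎

## Appendix E. Proof of Lemma 3

Let the circuit have $L$ gates. Append polynomial gates that compute 2 plus the sum of the squares of all data and all original gates. The sum is accumulated one term at a time within each agent, then along a spanning tree, and is copied back to every agent. Let $\kappa_v$ be the state of agent $v$'s copy. The load remains $O(\Lambda)$. Use (7) for all gates, and pad with states $\dot s=-s$.

*Convergence.* Argue by induction along the gate order. Each equation is affine in its own state, so solutions exist for all time. A polynomial gate is a stable linear filter with an exponentially convergent input. For a reciprocal gate, suppose that $u\to u^*$ exponentially. If $u^*\ne0$, the error $e=s_g-1/u^*$ satisfies $\dot e=-u^2e+u(1-u/u^*)$ and decays exponentially. If $u^*=0$, then $|s_g(t)|\le|s_g(0)|+\int_0^\infty|u|$, so $\dot s_g$ decays exponentially. This proves (i).

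*Stopping rule.* Choose $C\ge4$ such that, for every $\kappa\ge1$, each original gate polynomial is $(C-1)\kappa$-Lipschitz in the maximum norm when its arguments lie in $[-2\kappa,2\kappa]$. This is possible because the degrees are at most two. Define the residual $\rho_g$ as $s_g-\pi_g$ or $us_g-1$, according to the type of gate. Agent $v$ checks that:

- $\kappa_v$ exceeds 1 and the absolute values of its data and original gate states;
- $\kappa_v<2\kappa_{v'}$ for every neighbor $v'$;
- $|\rho_g|\,(C4^{mn}\kappa_v^2)^{L+1}<1$ for each of its original gates.

Checks involving $s_g$ go into the flag of $s_g$, and the others into the flag of $\kappa_v$. This gives (ii) and the fan-in claim. If the circuit is regular, all residuals vanish in the limit, and all $\kappa_v$ tend to the same value, which satisfies the first check. This gives (iv).

*Soundness.* Suppose that all checks pass, and let $\kappa=\max_v\kappa_v$. By connectedness, $\kappa\le2^{mn}\kappa_v$ for all $v$. Hence every residual is at most $\delta=(C\kappa^2)^{-(L+1)}$ in magnitude. Put $e_g=\delta(C\kappa^2)^g$. We show inductively that the exact value $t_g$ of gate $g$ is defined and that $|s_g-t_g|\le e_g$.

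For a polynomial gate, the error is at most $\delta+(C-1)\kappa e_{g-1}\le e_g$. For a reciprocal gate whose input has exact value $t$,

$$|ts_g-1|\le\delta+\kappa e_{g-1}\le2\kappa e_{g-1}\le\tfrac12.$$

Thus $t\ne0$ and $|1/t|\le2\kappa$, which gives $|s_g-1/t|\le4\kappa^2e_{g-1}\le e_g$. The circuit is therefore regular, proving (iii). ∎

## Appendix F. Proof of Theorem 3

Constants in this appendix may depend on $k$ and $\eta$.

**Step 1: the circuit.** Let $W=A$ or $W=[A\ b]$. Pad $W$ with zeros to a square matrix of order $t_0$, a power of two in $[2n,4n)$. Form $F=W^TW$, and add 1 to the diagonal entries belonging to the added columns. Then $F$ is positive semidefinite, and is positive definite exactly when the original $W$ has full column rank.

Invert $F=\begin{bmatrix}P&Q\\Q^T&D\end{bmatrix}$ by Strassen's recursion [14]:

$$U=P^{-1}Q,\quad S=D-Q^TU,\quad V=US^{-1},\qquad
F^{-1}=\begin{bmatrix}P^{-1}+VU^T&-V\\-V^T&S^{-1}\end{bmatrix}.$$

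Reciprocal gates handle order one. If $F$ is positive definite, so are $P$ and $S$, and the circuit is regular. If the circuit is regular, it outputs an inverse of $F$. Hence it has the property required in Section IV-A.

The circuit contains one multiplication module of order $t_0$, and $4\cdot2^i$ modules of order $t_0/2^{i+1}$ for each $0\le i<\log_2t_0$. The squares of their orders sum to $O(n^2)$. Give each recursive call its own copies of its inputs and outputs. Outside the modules, including the sums $b_i=\sum_jb_{ij}$, there are then $O(n^2)$ gates, each with bounded numbers of incoming and outgoing wires.

**Step 2: routing.** Let $\operatorname{rt}(\mathcal G)$ be the number of rounds needed to realize any permutation of the vertices of $\mathcal G$ by swaps along matchings. A path with $\lambda$ vertices has $\operatorname{rt}\le\lambda$, and $\operatorname{rt}(\mathcal G\times\mathcal G')\le2\operatorname{rt}(\mathcal G)+\operatorname{rt}(\mathcal G')$ [21]. Thus a $2k$-dimensional mesh with sides at most $\lambda$ has $\operatorname{rt}=O(\lambda)$.

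Suppose that each agent of such a mesh is the source of at most $h$ wires and the target of at most $h$ wires. König's edge-coloring theorem splits the wires into $h$ partial permutations. Replacing each wire by a chain of copy gates along its route costs load $O(h\lambda)$.

**Step 3: one multiplication module.** We use the breadth-first distribution of a bilinear algorithm, as in [22]. By (1), there are integers $\alpha,c\ge2$ and a bilinear algorithm for $\alpha\times\alpha$ matrices with $r=c^{2k}$ products, such that $\omega'=\log_\alpha r$ satisfies

$$\omega<\omega'<\omega+\eta,\qquad 2-4/\omega'\ne1/k.$$

To obtain them, fix a number $\omega''$ satisfying these conditions, take $\alpha$ large and $c=\lceil\alpha^{\omega''/(2k)}\rceil$, and add zero products if necessary.

For a module of order $t\le t_0$, let $e$ be maximal with $r^e\le\min\{t^2,n^2\}$. Assign it a cube of side $c^e\le\ell$, which has $r^e=\Theta(t^2)$ agents. Since $\alpha^e\le t$, padding the order to a multiple of $\alpha^e$ at most doubles it.

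Apply the bilinear algorithm recursively for $e$ levels. At each level, divide every cube into $r$ subcubes, one per product. At level $j$, a subproblem has order $O(t/\alpha^j)$ and occupies a cube of side $c^{e-j}$. Spreading its entries evenly gives each agent

$$h_j=O\big((r/\alpha^2)^j\big)$$

entries. The linear combinations connecting levels $j$ and $j+1$ use $O(h_j)$ gates and wire endpoints per agent. By Step 2, they cost load $O(c^{e-j}h_j)$. At level $e$, each agent performs its own product with $O(h_e)$ quadratic gates. The total load is

$$O\Big(c^e\sum_{j=0}^e\Big(\frac r{\alpha^2c}\Big)^j\Big)=O\big(t^{1/k}+t^{2-4/\omega'}\big),$$

because the ratio of this geometric series is not 1.

For bounded fan-in, perform each final product by a fast circuit inside its agent. This takes $O((t/\alpha^e)^{\omega'})=O(t^{\omega'-2})$ gates. Since $2-4/\omega'\le\omega'-2$, the load is then $O(t^{1/k}+t^{\omega'-2})$.

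**Step 4: assembly.** The module cubes have sides that are powers of $c$, and total volume $O(n^2)$. The largest cube of this kind that fits in $[\ell]^{2k}$ has volume at least $n^2/r$. Packing in decreasing order of size therefore places all modules in $O(1)$ superimposed copies of that cube. Each agent belongs to $O(1)$ modules and holds $O(1)$ of their inputs and outputs.

Spread the remaining gates evenly. By Step 2, their wires cost load $O(\ell)=O(n^{1/k})$. Finally, $2-4/\omega'\le2-4/\omega+\eta$, and Lemma 3 gives both bounds. ∎
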